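\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\def\RN{\mathbb{R}}
\def\CN{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cO{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Compressive Phase Retrieval of Every Sparse Signal\\ from Six Masks and $\cO(k)$ Fourier Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse vector in $\CN^N$ from Fourier intensities recorded behind a fixed number of masks. Yapar, Pohl and Boche showed that four masks and $\cO(k\log N)$ random frequencies succeed with high probability if a prescribed entry of the signal is nonzero. We prove that six explicit masks and the $\cO(k)$ lowest frequencies determine \emph{every} $k$-sparse signal up to a global phase, and we give a polynomial-time decoder. Four masks suffice if the signal is zero-padded by any fixed fraction, and in general three do not. For a fixed signal and random masks, two masks and $2k$ intensities suffice, with an $\cO(k^2)$ decoder that succeeds with high probability. Neither result needs a reference entry.
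\end{abstract}

\section{Introduction}

An optical detector records the intensity of a wave field and loses its phase. In a typical experiment the field $x$ passes through a mask $p$ and a lens, and one observes samples of $|\cF(x\odot p)|^2$, where $\cF$ is the Fourier transform. Such an experiment has two costs, the number of masks and the number of recorded intensities. We ask how small both can be at the same time when $x\in\CN^N$ is $k$-sparse.

Without sparsity, $4N-4$ generic intensities determine every signal \cite{CEHV}, and $4N-\cO(\log N)$ are necessary \cite{HMW}. To determine almost every signal, the minimal number is $2N$ \cite{Xu}. For complete masked Fourier patterns, efficient recovery from $\cO(\log N)$ masks is possible by polarization \cite{BCM} and by PhaseLift \cite{HuangLi}.

For $k$-sparse signals, $4k-2$ generic intensities give uniqueness \cite{AT,WangXu}. If the measurement vectors can be designed freely, then $\cO(k\log(N/k))$ intensities allow robust recovery \cite{IVW}, and $\cO(k)$ allow exact recovery by Prony's method \cite{Nakos}. Kapetanovi\'c \cite{Kap} recovers almost every sparse signal from about $8k$ intensities. PhaseCode \cite{PhaseCode} finds all but a small fraction of the nonzero entries from $14k$ intensities, and it has a variant for Fourier optics.

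Less is known for a bounded number of masks. Without masks, $\cO(k^2)$ intensities suffice under nondegeneracy conditions, up to the trivial ambiguities \cite{BP}. Our starting point is the main theorem of Yapar, Pohl and Boche \cite[Theorem~3]{YPB}: four masks and $Ck\log N$ random frequencies recover a $k$-sparse signal with high probability, provided that its first entry is nonzero. That entry serves as a reference wave. With it, the logarithm could be removed by Prony's method, but without it the masks carry no phase information. Schemes that interfere neighboring frequencies \cite{JSFEH} assume instead that the sampled spectrum has no zeros, although a $k$-sparse signal can have zeros at $k-1$ prescribed frequencies. The closest result without such assumptions is due to Bodmann and Abouserie \cite{BA}. They determine every $k$-sparse measure from $\cO(k)$ intensities by interfering frequencies along the edges of an expander graph. Each frequency difference in that graph needs its own masks. The number of differences is unbounded, since a graph with a fixed number of them has polynomial growth, whereas an expander has logarithmic diameter.

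The present paper removes the reference entry, the randomness and the logarithm together. Theorem~\ref{thm:all} recovers every $k$-sparse signal from six masks and $\cO(k)$ intensities. To our knowledge, even uniqueness was not known with a bounded number of masks and $\cO(k)$ samples. Theorem~\ref{thm:each} treats recovery of a fixed signal with high probability, as in \cite{YPB}. It lowers the number of masks from four to two and the number of intensities from $4Ck\log N$ to $2k$, again without a reference entry. Like the theorem of \cite{YPB}, both are stated for noiseless data.

\section{Signal Model and Notations}

\paragraph*{Notations}
Let $N\ge2$. Vectors in $\CN^N$ are indexed by $n=0,\dots,N-1$, and $\Sigma^N_k$ consists of those with at most $k$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, $\TT$ for the unit circle, and
\[
 (\cF x)[l]=\sum_{n}x[n]\,\E^{-2\pi\I nl/N},\qquad l\in\mathbb{Z}.
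\]
For a polynomial $q$, $\|q\|_1$ is the sum of the moduli of its coefficients. For an entire function $Y$, we put $Y^*(t)=\overline{Y(\bar t)}$. Arithmetic operations, comparisons, rounding and elementary functions have unit cost.

\paragraph*{Problem Statement}
Given masks $p_1,\dots,p_S\in\CN^N$ and a set $\mathcal L$ of frequencies, we want to recover $x\in\Sigma^N_k$, up to a factor in $\TT$, from
\begin{equation}\label{eq:data}
 b_{s,l}=|\cF(x\odot p_s)[l]|^2,\qquad s=1,\dots,S,\quad l\in\mathcal L .
\end{equation}

\section{General Approach}\label{sec:general}

We first solve a problem about exponential sums. Sec.~\ref{sec:det} realizes its data with masks. Fix $0<\sigma<\pi$ and distinct nodes $\lambda_n\in J=[1,\E^\sigma]$. For a $k$-sparse vector $x$, consider
\begin{equation}\label{eq:X}
 X(t)=\sum_n x[n]\,\lambda_n^{-\I t},\qquad t\in\CN .
\end{equation}
For $s\in\{0,1\}$ define
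\[
 B_s(Y,Z)(t)=Y(t+\I s/2)\,Z^*(t-\I s/2),\qquad f_s=B_s(X,X).
\]
The data are $f_s(l)=|X(l+\I s/2)|^2$ for the integers $|l|\le L$. We shall use the identity
\begin{equation}\label{eq:quot}
 \frac{X(t+\I)}{X(t)}=\frac{f_1(t+\I/2)}{f_0(t)} .
\end{equation}
Moduli on two circles or two parallel lines are a known source of uniqueness \cite{BH,Wellershoff}. The difficulty here is that $f_s$ may have about $k^2$ frequencies, while only $\cO(k)$ samples are available. We combine three ingredients.
\begin{itemize}
\item[(i)] Since $\sigma<\pi$, the samples give $f_s$ near the origin with an error exponentially small in $L$.
\item[(ii)] On some vertical segment $|X|$ is not too small. Along it, \eqref{eq:quot} yields $2k$ approximate values of $X$.
\item[(iii)] A Pad\'e step turns these values into an approximation of $X$, which is used to reduce the error in (i).
\end{itemize}
Steps (ii) and (iii) amplify errors by at most $C^k$, however close the nodes are. So the cycle contracts once $L$ is a large multiple of $k$. Here and below, $C\ge2$ denotes constants that may change from line to line. They depend on $\sigma$, but not on $k$, $L$, $N$, $x$ or the nodes.

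\paragraph*{Interpolation}
Fix $\vartheta$ with $\sin(\sigma/2)<\vartheta<1$. Then $\Omega=\{\omega:|\re\omega|<\pi,\ |\sin(\omega/2)|<\vartheta\}$ is an open neighborhood of $[-\sigma,\sigma]$. The first lemma is an error bound for Stirling's interpolation series.

\begin{lemma}\label{lem:int}
For each $L\ge1$ there are explicit polynomials $c_l$, $|l|\le L$, with $\sum_l|c_l(t)|\le C^{L+|t|}$ and
\[
 \Big|\E^{-\I\omega t}-\sum_{|l|\le L}c_l(t)\,\E^{-\I\omega l}\Big|\le C^{1+|t|}\vartheta^L,\qquad \omega\in\Omega,\ t\in\CN .
\]
\end{lemma}

\begin{proof}
Put $u=\sin^2(\omega/2)$, so that $\omega=\pm2\arcsin\sqrt u$. The two functions below are even in $\omega$, hence holomorphic in $|u|<1$. Their classical expansions, in terms of rising factorials, are
\[
 \cos\omega t=\sum_{j\ge0}\frac{(t)_j(-t)_j}{(1/2)_j\,j!}\,u^j,\qquad
 \frac{\sin\omega t}{\sin\omega}=t\sum_{j\ge0}\frac{(1+t)_j(1-t)_j}{(3/2)_j\,j!}\,u^j .
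\]
Both are bounded by $C^{1+|t|}$ on $|u|=\vartheta$, so their $j$th coefficients are at most $C^{1+|t|}\vartheta^{-j}$. On $\Omega$ we have $|u|<\vartheta^2$ and $|\sin\omega|<3$. Keeping the terms $j<L$ therefore approximates $\cos\omega t-\I\sin\omega t$ within $C^{1+|t|}\vartheta^L$. Both $u$ and $\sin\omega$ are trigonometric polynomials of degree one whose coefficients have absolute sum one. So the approximation has degree at most $L$, and its coefficients $c_l(t)$ obey the stated bound.
\end{proof}

Write $\cI g(t)=\sum_{|l|\le L}c_l(t)g(l)$. Let $K=\{\zeta:\dist(\zeta,J)\le2\eta\}$, where $0<\eta<1/4$ is so small that $\log\zeta-\overline{\log\zeta'}\in\Omega$ for all $\zeta,\zeta'\in K$. Consider the functions $Y(t)=\int_K\zeta^{-\I t}d\mu(\zeta)$ with a complex measure $\mu$. Let $\|Y\|_K$ be the infimum of the total variations of the measures representing $Y$. Then
\begin{equation}\label{eq:key}
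 |Y(t)|\le C^{|t|}\|Y\|_K,\qquad
 |(1-\cI)B_s(Y,Z)(t)|\le C^{1+|t|}\vartheta^L\,\|Y\|_K\|Z\|_K .
\end{equation}
The second bound follows from Lemma~\ref{lem:int}, because $B_s(Y,Z)(t)$ is the integral of $\zeta^{s/2}\,\overline{\zeta'}^{\,s/2}\E^{-\I\omega t}$, with $\omega=\log\zeta-\overline{\log\zeta'}$, against $d\mu_Y(\zeta)\,d\overline{\mu_Z}(\zeta')$.

\paragraph*{Avoiding zeros}
The next lemma is an elementary form of Cartan's minimum modulus estimate.

\begin{lemma}\label{lem:level}
Let $P$ be a polynomial of degree at most $d$, where $d\ge1$. Let $\chi:\CN\to\RN$ be $1$-Lipschitz, $a\in\RN$ and $0<h\le R$. For one of the levels $a_j=a+jh/d$, $0\le j\le d$,
\[
 |P(\zeta)|\ge\Big(\frac{h}{6\E R}\Big)^d\max_{|z|\le R}|P(z)|\qquad\text{whenever }|\zeta|\le R,\ \chi(\zeta)=a_j .
\]
\end{lemma}

\begin{proof}
Assume $P\ne0$, and let $\zeta_1,\dots,\zeta_{d'}$ be its zeros of modulus at most $2R$. The polynomial $Q(y)=(y-a)^{d-d'}\prod_r(y-\chi(\zeta_r))$ is monic of degree $d$. Its $d$th difference with step $h/d$ equals $d!\,(h/d)^d\ge(h/\E)^d$. So the level maximizing $|Q(a_j)|$ has $|Q(a_j)|\ge(h/(2\E))^d$. For $\zeta$ on this level and $|z|\le R$,
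\[
 \prod_r|\zeta-\zeta_r|\ge h^{d'}(2\E)^{-d},\qquad \prod_r|z-\zeta_r|\le(3R)^{d'} .
\]
Each of the at most $d-d'$ other zeros $\zeta'$ satisfies $|\zeta-\zeta'|\ge|z-\zeta'|/3$. Multiplying these bounds proves the claim.
\end{proof}

\paragraph*{A Pad\'e step}
For $t_0\in[0,k]$ put
\begin{equation}\label{eq:w}
 a_n=x[n]\lambda_n^{-\I t_0},\qquad w_j=X(t_0+\I j)=\sum_na_n\lambda_n^j,\qquad 0\le j<2k .
\end{equation}
We call the $w_j$ the moments of $a$. Let $v\in\CN^{2k}$ be an approximation of $w$. As in Prony's method, choose $q(\zeta)=\sum_{r=0}^kq_r\zeta^r$ with
\begin{equation}\label{eq:q}
 \|q\|_1=1,\qquad \sum_rq_rv_{r+j}=0\quad(0\le j<k).
\end{equation}
This is possible because there are $k$ equations in $k+1$ unknowns. The vector $qa=(q(\lambda_n)a_n)_n$ then satisfies
\begin{equation}\label{eq:qa}
 \Big|\sum_n(qa)_n\lambda_n^j\Big|=\Big|\sum_rq_r(w-v)_{r+j}\Big|\le\|v-w\|_\infty\qquad(0\le j<k).
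\end{equation}

\begin{lemma}\label{lem:pade}
(a) $\|X\|_K\le C^k\max_{j<k}|w_j|$.

(b) From $t_0$ and $v$ alone one can construct a function $Y_v$ with $\|X-Y_v\|_K\le C^k\|v-w\|_\infty$. Given the zeros of $q$, each value of $Y_v$ costs $k^{\cO(1)}$ operations.
\end{lemma}

\begin{proof}
Put $R_a(\zeta)=\sum_na_n/(\zeta-\lambda_n)$. For each curve $\Gamma=\{\dist(\zeta,J)=\eta'\}$ with $\eta\le\eta'\le2\eta$,
\begin{equation}\label{eq:cauchy}
 X(t)=\frac1{2\pi\I}\oint_\Gamma\zeta^{-\I(t-t_0)}R_a(\zeta)\,d\zeta ,
\end{equation}
and $|\zeta^{\I t_0}|\le C^k$ on $\Gamma$. For any polynomial $q$ of degree at most $k$, division by $\zeta-\lambda_n$ gives
\[
 qR_a=P_{q,w}+R_{qa},\qquad P_{q,w}(\zeta)=\sum_{r=1}^kq_r\sum_{j<r}w_j\zeta^{r-1-j}.
\]
On $K$ we have $|P_{q,w}|\le C^k\|q\|_1\max_{j<k}|w_j|$. First take $q=\prod_{n\in\supp a}(\zeta-\lambda_n)$. Then $qa=0$, $\|q\|_1\le C^k$, and $|q|\ge\eta^k$ on $\Gamma$. Hence, for every $k$-sparse $a$,
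\begin{equation}\label{eq:turan}
 \max_\Gamma|R_a|\le C^k\max_{j<k}\Big|\sum_na_n\lambda_n^j\Big| .
\end{equation}
With \eqref{eq:cauchy} this proves (a), which is an inequality of Tur\'an's type.

Now take $q$ from \eqref{eq:q}. Since $\max_{\TT}|q|\ge1/(k+1)$, Lemma~\ref{lem:level} with $\chi=\dist(\cdot,J)$, levels in $[\eta,2\eta]$ and $R=\E^\sigma+1$ gives a curve $\Gamma$ on which $|q|\ge C^{-k}$. The proof of that lemma selects $\Gamma$ from the zeros of $q$. Define $Y_v$ by the right side of \eqref{eq:cauchy} with $P_{q,v}/q$ in place of $R_a$. It is a sum of at most $k$ residues. By \eqref{eq:qa} and \eqref{eq:turan}, applied to $qa$,
\[
 \Big|R_a-\frac{P_{q,v}}q\Big|=\frac{|P_{q,w-v}+R_{qa}|}{|q|}\le C^k\|v-w\|_\infty\qquad\text{on }\Gamma .
\]
This proves (b).
\end{proof}

\begin{theorem}\label{thm:exp}
There is a constant $C_0=C_0(\sigma)$ with the following property. Let $L=\lceil C_0k\rceil$, and let $X\ne0$ be any sum \eqref{eq:X} with at most $k$ terms. Then the samples $f_0(l),f_1(l)$, $|l|\le L$, are not all zero. From them one can compute $t_0\in[0,k]$ and vectors $v^{(r)}\in\CN^{2k}$ such that, with $w$ as in \eqref{eq:w} and some $c\in\TT$,
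\[
 \|v^{(r)}-cw\|_\infty\le2^{-kr}\|w\|_\infty,\qquad r=0,1,2,\dots
\]
Each iteration takes $k^{\cO(1)}$ operations and the factorization of one polynomial of degree at most $k$.
\end{theorem}

\begin{proof}
Put $m=\|X\|_K>0$. Each condition on $L$ below has the form $C^k\vartheta^L\le1$, so all of them hold if $C_0$ is large.

\emph{Step 1: choice of $t_0$.} Lemma~\ref{lem:pade}(a) with $t_0=0$ gives $\max_{|t|\le3k}|X(t)|\ge C_1^{-k}m$ for a constant $C_1\ge2$. Also $|X^{(j)}(0)|\le A^jm$, where $A=\max_K|\log\zeta|$. Fix a positive integer $D$ with $3\E A/D\le(72\E C_1)^{-1}$. Let $P$ be the Taylor polynomial of $X$ of degree $d=Dk$. For $|t|\le3k$,
\[
 |X(t)-P(t)|\le m\sum_{j>d}(3\E A/D)^j\le\tfrac14(18\E)^{-d}C_1^{-k}m .
\]
Apply Lemma~\ref{lem:level} to $P$ with $\chi=\re$, levels in $[0,k]$ and $R=3k$. We obtain $t_1\in\{0,1/D,\dots,k\}$ with
\[
 |X(t_1+\I y)|\ge\tfrac12(18\E)^{-d}C_1^{-k}m\ge C^{-k}m\qquad(-2k\le y\le2k).
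\]
Thus $|f_0(t_1+\I j)|\ge C^{-k}m^2$ for $0\le j<2k$. By \eqref{eq:key}, $|f_0-\cI f_0|\le C^k\vartheta^Lm^2$ on $|t|\le3k$. For large $C_0$ this is at most a quarter of the preceding lower bound. In particular, the samples do not all vanish.

The algorithm chooses $t_0\in\{0,1/D,\dots,k\}$ to maximize $\min_{0\le j<2k}|\cI f_0(t_0+\I j)|$. Comparison with $t_1$ gives $|f_0(t_0+\I j)|\ge C^{-k}m^2$ for $0\le j<2k$. Both factors $X(t_0+\I j)$ and $X^*(t_0+\I j)$ are at most $C^km$ in modulus, so both are at least $C^{-k}m$. Consequently
\begin{equation}\label{eq:lower}
 |f_0(t_0+\I j)|\ge C^{-k}m^2,\qquad |f_1(t_0+\I j+\I/2)|\ge C^{-k}m^2\qquad(0\le j\le2k-2).
\end{equation}
Multiplying $X$ by a constant in $\TT$, we may assume $w_0>0$. Note that $\|w\|_\infty\le C^km$.

\emph{Step 2: the iteration.} Start from $v^{(0)}=0$. Given $v$, let $Y=Y_v$ and
\[
 g_s=B_s(Y,Y)+\cI\big(f_s-B_s(Y,Y)\big),\qquad s=0,1 .
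\]
This uses only the measured samples of $f_s$. The next iterate is
\[
 v_0^+=|g_0(t_0)|^{1/2},\qquad v^+_{j+1}=v^+_j\,\frac{g_1(t_0+\I j+\I/2)}{g_0(t_0+\I j)}\qquad(0\le j\le2k-2).
\]
Suppose that $\Delta=\|v-w\|_\infty\le\|w\|_\infty$, as is true for $v=0$. Lemma~\ref{lem:pade}(b) gives $\|X-Y\|_K\le C^k\Delta$, and hence $\|Y\|_K\le C^km$. Since
\[
 f_s-g_s=(1-\cI)\big(B_s(X-Y,X)+B_s(Y,X-Y)\big),
\]
we get $|f_s-g_s|\le C^k\vartheta^Lm\Delta$ on $|t|\le3k$ from \eqref{eq:key}. By \eqref{eq:lower}, each value of $g_s$ used above approximates the corresponding value of $f_s$ with relative error at most $\rho=C^k\vartheta^L\Delta/m$. For large $C_0$ we have $\rho\le1/(8k)$, so no denominator vanishes.

With $f_s$ in place of $g_s$, the recursion would return $w$, by \eqref{eq:quot}. So $v_j^+/w_j$ is a product of at most $4k$ factors, each within $2\rho$ of $1$. For large $C_0$ it follows that
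\begin{equation}\label{eq:contr}
 \|v^+-w\|_\infty\le16k\rho\,\|w\|_\infty\le C^k\vartheta^L\Delta\le2^{-k}\Delta .
\end{equation}
Induction gives the error bound. One iteration needs $\cO(k)$ values of $Y$ and $\cO(k^2)$ values of the $c_l$, which gives the operation count.
\end{proof}

\section{CPR -- Deterministic Masks}\label{sec:det}

We return to the compressive phase retrieval (CPR) problem \eqref{eq:data}. To include zero padding, fix $0<\gamma\le1$ and assume that $x[n]=0$ for $n\ge\gamma N$. The case $\gamma=1$ imposes no restriction. Let $\nu$ be the smallest integer greater than $2\gamma$. We use the $2\nu$ masks
\begin{equation}\label{eq:masks}
 p_{j,s}[n]=\exp\Big(\big(\tfrac s2-\I j\big)\frac{2\pi n}{\nu N}\Big),\qquad j=0,\dots,\nu-1,\quad s=0,1 .
\end{equation}
There are six masks for $\gamma=1$, four for $1/2\le\gamma<1$, and two for $\gamma<1/2$. They do not depend on $k$, and for $\gamma=1$ their moduli lie between $1$ and $3$. Constants in this section depend only on $\gamma$.

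\begin{theorem}\label{thm:all}
Let $1\le k\le\gamma N$ and $L=\lceil C_0k\rceil$, with a suitable constant $C_0$. Every $x\in\Sigma^N_k$ supported in $[0,\gamma N)$ is determined, up to a global phase, by the $\cO(k)$ intensities
\[
 |\cF(x\odot p_{j,s})[l]|^2,\qquad j=0,\dots,\nu-1,\quad s=0,1,\quad |l|\le L .
\]
For every $0<\delta<1$, a vector $\widetilde x$ with $\min_{c\in\TT}\|\widetilde x-cx\|\le\delta\|x\|$ is obtained by $\cO(\log(N/\delta))$ iterations of Theorem~\ref{thm:exp} and $\cO(Nk+k^3)$ further operations.
\end{theorem}

\begin{remark}
The order $k$ is optimal, and the number of masks is nearly so. By \cite{HMW}, at least $4d-2\log_2d-3$ intensities are needed to determine every vector of $\CN^d$. Let $h$ divide $N$, with $d=\lceil\gamma h\rceil\le k$. If $x$ is supported on the $d$ multiples of $N/h$ in $[0,\gamma N)$, then $\cF(x\odot p)$ is $h$-periodic for every mask $p$. So $S$ masks can work only if
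\[
 Sh\ge4d-2\log_2d-3,
\]
however many frequencies are sampled. This forces $S\ge4$ if $\gamma=1$ and $h\ge10$, and also if $\gamma>3/4$ and $h$ is large. Thus four masks are optimal for $3/4<\gamma<1$. Two masks are optimal for $\gamma<1/2$, since one mask cannot locate a single spike of unknown amplitude.
\end{remark}

\begin{proof}
Put $\sigma=2\pi\gamma/\nu<\pi$ and $\lambda_n=\E^{2\pi n/(\nu N)}$ for $0\le n<\gamma N$. With $X$ as in \eqref{eq:X},
\[
 \cF(x\odot p_{j,s})[l]=X(\nu l+j+\I s/2).
\]
So the measurements contain the data of Theorem~\ref{thm:exp}, and they vanish only for $x=0$. For $x\ne0$, absorb the factor $c$ into $x$. After $r$ iterations we have $v$ with $\Delta=\|v-w\|_\infty\le C^k2^{-kr}\|x\|$.

The nodes are $1/(CN)$-separated. Hence the Lagrange polynomials $\ell$ of at most $k+1$ nodes satisfy $\|\ell\|_1\le N^{Ck}$. This has two consequences.
\begin{itemize}
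\item[($\alpha$)] Every $k$-sparse vector $y$ satisfies $\|y\|\le N^{Ck}\max_{j<k}|\sum_ny_n\lambda_n^j|$.
\item[($\beta$)] If $\deg q\le k$ and $\|q\|_1=1$, then $|q|\ge N^{-Ck}$ at one of any $k+1$ nodes.
\end{itemize}
Take $q$ from \eqref{eq:q}, and let $T$ consist of $k$ indices with the smallest values $|q(\lambda_n)|$. By ($\beta$), $|q(\lambda_n)|\ge N^{-Ck}$ for $n\notin T$. By \eqref{eq:qa} and ($\alpha$), $\|qa\|\le N^{Ck}\Delta$. So the part of $a$ outside $T$ has norm at most $N^{Ck}\Delta$.

Let $\widetilde a$ be the vector supported on $T$ with moments $v_0,\dots,v_{k-1}$. The first $k$ moments of $\widetilde a-a|_T$ are at most $N^{Ck}\Delta$, and ($\alpha$) gives $\|\widetilde a-a\|\le N^{Ck}\Delta$. Thus $\widetilde x[n]=\widetilde a_n\lambda_n^{\I t_0}$ satisfies
\[
 \|\widetilde x-x\|\le N^{Ck}2^{-kr}\|x\| ,
\]
and $r=\cO(\log(N/\delta))$ suffices. Finally, two signals with the same data produce the same $\widetilde x$ for every $r$. They therefore agree up to a global phase.
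\end{proof}

\begin{remark}
Neither exact data nor exact factorization is needed. Errors of size $\tau\|x\|^2$ in the intensities change $\cI f_s$ by at most $N^{Ck}\tau m^2$ on $|t|\le3k$. This follows from Lemma~\ref{lem:int} and from $\|x\|\le N^{Ck}m$, a consequence of ($\alpha$). Moreover, an explicitly factored polynomial within $\ell_1$-distance $\tau$ of $q$ can be computed in time polynomial in $k$ and $\log(1/\tau)$ \cite{Pan}. Using it adds $C^k\tau\|v\|_\infty$ to the bound in Lemma~\ref{lem:pade}(b). For $\tau\le N^{-Ck}$, the bounds \eqref{eq:lower} persist, and \eqref{eq:contr} only acquires the additive term $N^{Ck}\tau\|w\|_\infty$. The final error is then at most $(\delta+N^{Ck}\tau)\|x\|$. So the decoder needs a number of operations polynomial in $N$ and $\log(1/\delta)$, and $\cO(k\log N+\log(1/\delta))$ bits of each intensity.
\end{remark}

\section{CPR -- Random Masks}

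If the signal is fixed and a small failure probability is allowed, fewer measurements suffice. The idea is to let a random mask make one entry dominant, so that this entry acts as a reference. Isolating a coordinate by random scaling is familiar from precision sampling \cite{AKO}. The support is then found as in Bernoulli's method for dominant roots.

Let $1\le k\le N$ and $0<\varepsilon<1$. Put $B=5N^k$, $\Lambda=k^2\ln(B)/\varepsilon$ and
\[
 \zeta_n=c\,\E^{-2\pi\I n/N},\qquad c=\E^{\I/N}.
\]
Let $U_n$ and $\Phi_n$ be independent and uniform on $[0,1]$ and $[0,2\pi)$, respectively. We use the two masks
\begin{equation}\label{eq:two}
 p_1[n]=\E^{-\Lambda U_n+\I\Phi_n},\qquad p_2[n]=(1+\zeta_n)\,p_1[n].
\end{equation}

\begin{theorem}\label{thm:each}
Let $x\in\Sigma^N_k$, and consider the $2k$ intensities \eqref{eq:data} for the masks \eqref{eq:two} and $\mathcal L=\{0,\dots,k-1\}$.
\begin{itemize}
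\item[(a)] With probability at least $1-\varepsilon$, an explicit algorithm recovers $x$ exactly, up to a global phase, in $\cO(k^2)$ operations.
\item[(b)] If $x$ has exactly $k$ nonzero entries, then with probability one every $x'\in\Sigma^N_k$ with the same intensities lies in $\TT x$.
\end{itemize}
\end{theorem}

\begin{remark}
For $k\ge2$ and any $2k-1$ measurement vectors, the signals in $\CN^k$ determined by their intensities form a null set \cite[Theorem~1.2]{Xu}. By Fubini's theorem, no random family of fewer than $2k$ vectors, Fourier or not, has property (b). Also, (a) is impossible with one mask if $\varepsilon<1/2$. The data of the spike of height $\E^t$ at $n$ depend only on $\E^t|p[n]|$. Averaging over $n\in\{0,1\}$ and over $t$ in a growing interval shows that the worst-case success probability is at most $1/2$.
\end{remark}

\begin{proof}
Put $y=x\odot p_1$ and $v_l=\sum_ny[n]\zeta_n^l$. Then $b_{1,l}=|v_l|^2$ and $b_{2,l}=|v_l+v_{l+1}|^2$. Since $|2-2\pi j|\ge2$ for all integers $j$, the $2N$ points $\zeta_n,\bar\zeta_n$ have mutual angular distance at least $2/N$. Also $4/N\le|\zeta_n-\zeta_{n'}|\le2$ for $n\ne n'$.

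The algorithm returns $0$ if $b_{1,0}=0$, so assume $x\ne0$. If $k=1$, then $b_{2,0}/b_{1,0}=2+2\re\zeta_n$ identifies the support, and both claims follow. Let $k\ge2$.

(a) Order the support $n_1,\dots,n_r$ by decreasing $|y[n]|$, and write $y_i=y[n_i]$ and $z_i=\zeta_{n_i}$. Two given nonzero entries of $y$ are within a factor $B$ in modulus with probability at most $2\ln(B)/\Lambda$. So with probability at least $1-\varepsilon$ we have $|y_{i+1}|\le|y_i|/B$ for all $i$. Assume this. Define
\[
 P_j(\zeta)=\prod_{i\le j}(\zeta-z_i),\qquad v_{j,l}=\sum_{i>j}y_iP_j(z_i)z_i^l ,
\]
so that $v_{0,l}=v_l$ and $v_{j+1,l}=v_{j,l+1}-z_{j+1}v_{j,l}$. For $j<r$,
\[
 v_{j,l}=y_{j+1}P_j(z_{j+1})z_{j+1}^l\,(1+e_{j,l}),\qquad |e_{j,l}|\le\frac{(N/2)^j}{B-1}\le\frac1{4N}.
\]
Hence, for $j<r$ and all $l$,
\begin{equation}\label{eq:angle}
 v_{j,l}\ne0,\qquad \Big|\arg\frac{v_{j,l+1}}{z_{j+1}v_{j,l}}\Big|\le\frac{\pi}{4N}<\frac1N .
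\end{equation}

\emph{Phases.} For $l\le k-2$, the numbers $b_{1,l},b_{1,l+1},b_{2,l}$ determine $v_{l+1}/v_l$ up to conjugation. By \eqref{eq:angle}, the true quotient is at angular distance less than $1/N$ from $z_1$. Its conjugate is that close to $\bar z_1$, hence farther than $1/N$ from every $\zeta_n$. So we can tell the two apart, and we obtain $v_0,\dots,v_{k-1}$ up to a common phase.

\emph{Support.} Suppose that $z_1,\dots,z_j$ are known, with $j\le k-1$. The recursion gives $v_{j,l}$ for $l\le k-1-j$. If $v_{j,0}=0$, then $j=r$ and the support is complete. Otherwise, if $j\le k-2$, \eqref{eq:angle} shows that rounding the argument of $v_{j,1}/v_{j,0}$ gives $z_{j+1}$.

It remains to find $z_k$ when $r=k$. We know $\beta=v_{k-1,0}=y_kP_{k-1}(z_k)\ne0$, and $v_{k-1,1}=\beta z_k$. Since $P_{k-1}$ is monic, $\alpha=v_{k-1}+v_k-v_{k-1,1}$ is a known linear combination of $v_1,\dots,v_{k-1}$. So $z_k$ solves the known equation
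\begin{equation}\label{eq:last}
 |\alpha+\beta\zeta|^2=b_{2,k-1}.
\end{equation}
A node $\zeta_n\ne z_k$ solves it only if
\[
 2\re\big(\overline{(v_{k-1}+v_k)}\,\beta(\zeta_n-z_k)\big)+|\beta(\zeta_n-z_k)|^2=0 .
\]
Fix all $U_n$, and all phases except $\Phi_{n_1}$. Then $\beta$ is fixed, and $v_{k-1}+v_k$ varies only through the nonzero term $y_1z_1^{k-1}(1+z_1)$. So the last equation holds for at most two values of $\Phi_{n_1}$, and $\alpha=0$ for at most one. Almost surely, therefore, \eqref{eq:last} has at most two solutions on $\TT$, and $z_k$ is the only node among them.

A Vandermonde system now gives $y$, and hence $x$. All steps together take $\cO(k^2)$ operations.

(b) Let $V=\supp x$. The vector $y|_V$ has a density on $\CN^k$, and so does $(v_0,\dots,v_{k-1})$. Thus the moduli $\varrho_l=|v_l|$, $l<k$, and the angles $\phi_l=\arg(v_{l+1}/v_l)$, $l<k-1$, have a joint density. For a set $T$ of $k$ indices write
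\[
 \zeta^k+\zeta^{k-1}-\prod_{n\in T}(\zeta-\zeta_n)=\sum_{l<k}G^T_l\zeta^l .
\]
Then $G^T_0=c^k\kappa_T$ and $G^T_{k-1}=1+c\tau_T$, with algebraic numbers $\kappa_T\in\TT$ and $\tau_T$. By the Hermite--Lindemann theorem $c$ is transcendental, so both coefficients are nonzero.

Let $x'$ be supported in $T$ and have the same data, and define $v'_l$ from $x'$. Then $|v_l'|=\varrho_l$ and $\arg(v'_{l+1}/v'_l)=s_l\phi_l$ with signs $s_l=\pm1$. Moreover, $v'_{k-1}+v'_k=\sum_lG^T_lv'_l$. Equality of the last intensity reads
\[
 \Big|\sum_{l<k}G^T_l\varrho_l\,\E^{\I(s_0\phi_0+\dots+s_{l-1}\phi_{l-1})}\Big|^2
 =\Big|\sum_{l<k}G^V_l\varrho_l\,\E^{\I(\phi_0+\dots+\phi_{l-1})}\Big|^2 .
\]
There are finitely many choices of $T$ and the signs. For each, this real analytic equation holds either with probability zero or identically in $(\varrho,\phi)$. Suppose that it holds identically. Comparing the coefficients of $\varrho_0\varrho_{k-1}$ shows that all signs are equal.

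If they equal $-1$, the same comparison gives
\[
 c^{-k}\bar\kappa_T(1+c\tau_T)=c^k\kappa_V(1+c^{-1}\bar\tau_V),
\]
which contradicts the transcendence of $c$. So they equal $+1$, and the coefficients of $\varrho_0\varrho_l$ give $\overline{G^T_0}G^T_l=\overline{G^V_0}G^V_l$ for $1\le l<k$. For $l=k-1$, transcendence yields $\kappa_T=\kappa_V$. Hence $G^T=G^V$ and $T=V$. Since $(v'_l)_{l<k}$ is a unimodular multiple of $(v_l)_{l<k}$, we conclude that $x'\in\TT x$.
\end{proof}

\section{Discussion -- Outlook}

A fixed number of masks and $\cO(k)$ Fourier intensities suffice to recover every $k$-sparse signal. Unlike the two-stage method of \cite{YPB}, the decoder of Theorem~\ref{thm:all} alternates between a phase step and a sparse step. It propagates the phase along a vertical segment in the complex plane, chosen from the data, so zeros of the sampled spectrum do no harm. Theorem~\ref{thm:exp} uses no grid, and $2k$ moments determine a measure with $k$ atoms. The uniqueness statement therefore also holds for $k$ point sources at arbitrary real positions in $[0,\gamma N)$, without any separation.

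We have not computed the constant $C_0$, and the value given by the proof is large. Our bound $N^{\cO(k)}$ on the noise amplification reflects the use of consecutive frequencies, which resolve clustered spikes poorly even when phases are available. The fast decoder of Theorem~\ref{thm:each} needs masks of very high contrast $\E^\Lambda$, although the proof of part (b) works for every $\Lambda>0$. So these results concern the numbers of masks and samples, and we make no claim of robustness at practical noise levels.

For unpadded signals, the least number of masks that allows recovery of all signals from $\cO(k)$ intensities is four, five or six. It would be interesting to know which.

\end{document}
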